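# A Kraft Inequality for Orienting 2-Node-Connected Networks with Many Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chimani, Kandyba and Mutzel showed that a 2-node-connected network with one root has an orientation in which every node shares a directed cycle with the root. For $k$ roots this yields $k$ orientations. We prove that $O(1+\log k)$ orientations suffice, where each root–node pair needs a directed cycle in only one of them. More generally, for any nonnegative node weights $\mu$ of total at most 1, we construct one sequence of orientations in which each node $r$ of positive weight shares a directed cycle with every other node within the first $O(1+\log(1/\mu(r)))$ terms. This is optimal up to a constant factor in the worst case, since such deadlines must satisfy Kraft's inequality on $K_{2,n}$. In contrast, three node-disjoint directed paths can require $\Omega(n^{0.36})$ orientations, even for one root.

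## 1 Introduction

A customer of a fiber network is protected against the failure of an intermediate node if it lies on a ring with the site that supplies it. When there is one such site, the *root*, Chimani, Kandyba and Mutzel [4, Theorem 1] showed that all customers can be handled by one orientation of the network. Each protected customer receives a path from the root and a node-disjoint path back, and each other customer receives a path from the root. Their directed cut formulation rests on this theorem.

In this paper we allow many roots, up to the case where every node is a root. Formally, an orientation *serves* a pair of distinct nodes if they lie on a common simple directed cycle. One orientation may fail already for two roots: no orientation of $K_{2,3}$ serves all three pairs of its degree-two nodes. We therefore ask for a short sequence of orientations such that each required pair is served by one of them. Applying [4] to each of $k$ roots gives a sequence of length $k$.

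We reduce this to $104+208\log_2 k$, independently of the size of the network. In particular, $O(\log n)$ orientations serve all pairs of an $n$-node 2-connected graph. Our theorem also gives each root its own deadline. Whenever $\sum_r 2^{-t_r}\le 1$ for integers $t_r$, all pairs containing $r$ can be served within the first $104+208\,t_r$ orientations, for all roots $r$ simultaneously. Section 2.4 shows that this is best possible up to the constants, and that no logarithmic bound holds for three paths.

### 1.1 Basics and Related Work

Graphs are finite and loopless. Input graphs are simple, but auxiliary graphs may have parallel edges, two of which form a cycle. A graph is *2-connected* if it is connected, contains a cycle, and has no cut node. Node-disjoint paths may share their ends.

We use the $st$-numbering theorem of Lempel, Even and Cederbaum [11]. For every edge $st$ of a 2-connected graph, the nodes can be ordered from $s$ to $t$ so that every other node has both an earlier and a later neighbor. We also use Kraft's inequality [10]: the word lengths $t_i$ of a prefix-free code over $a$ letters satisfy $\sum_i a^{-t_i}\le1$.

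The closest earlier work is [4] and its continuation by Chimani, Kandyba, Ljubić and Mutzel [3], which characterizes 2-connected graphs by orientations. The directed cycles in both papers pass through one root. Thomassen [12] proved that 4-connected graphs have 2-connected orientations, and connectivity $O(q^2)$ forces a $q$-connected orientation [1, 7]. These theorems need higher connectivity, and they do not assert that a forward path is disjoint from a backward path.

For single directed paths, one orientation can satisfy an inverse-logarithmic fraction of the requested pairs [5, 6]. Iterating such a bound until all pairs are satisfied costs a second logarithm and gives no individual deadlines, so we construct the whole sequence at once. Helle and Simonyi [8] studied logarithmic families of orientations of $K_n$ that make every cycle of a fixed length directed.

Two classical ideas enter our proof: balanced cycle separators, cf. Kao [9], and chains of overlapping paths along a path, known as *vines*, cf. [2]. We prove the versions we need.

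## 2 Investigating Networks with Many Roots

### 2.1 Transformation into directed networks

**Theorem 1.** *Let $G=(V,E)$ be 2-connected and let $\mu:V\to\mathbb Q_{\ge0}$ with $0<\mu(V)\le1$. There is a sequence $D_1,D_2,\dots$ of orientations of $G$ such that, for every $r$ with $\mu(r)>0$ and every $v\ne r$, the pair $\{r,v\}$ is served by some $D_i$ with*
$$i\le 104+208\log_2\frac1{\mu(r)}.$$
*The terms up to the largest of these bounds can be computed in deterministic polynomial time.*

For $k$ roots we give each root weight $1/k$. The proof occupies Sections 2.2 and 2.3. We first extend the theorem to arbitrary networks and to both customer types of [4].

**Corollary 1.** *Let $G$ be any graph, with $\mu$ as above. There is a sequence of orientations such that, for every $r$ with $\mu(r)>0$ and every $v\neq r$, the first $312+624\log_2(1/\mu(r))$ terms include*

1. *an orientation with a directed path from $r$ to $v$, if $G$ has an $r$–$v$ path;*
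2. *an orientation serving $\{r,v\}$, if $G$ has two node-disjoint $r$–$v$ paths.*

*Proof.* In the second case, $r$ and $v$ lie in a common 2-connected block. Blocks are edge-disjoint, so we can apply Theorem 1 simultaneously to all 2-connected blocks of positive weight.

For the first case, take each component of positive weight with at least two nodes, and add a node of weight zero adjacent to all its nodes. Apply Theorem 1 to the resulting 2-connected graph. A directed cycle through $r$ and $v$ contains a directed path between them, in one of the two directions, that avoids the new node. Hence this second sequence or its arcwise reversal provides the required path. We interleave the three sequences. □

### 2.2 Orientations around a Single Cycle

Let $C$ be a cycle in a 2-connected graph $H$. A *piece* is a component of $H-V(C)$. Its edges include those joining it to $C$. Its neighbors on $C$ are its *attachments*; there are at least two of them. Deleting pieces from $H$ leaves a 2-connected graph.

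**Lemma 1.** *Partition the attachments of a piece $B$ into nonempty sets $S$ and $T$. The edges of $B$ can be oriented so that those at $S$ leave $S$, those at $T$ enter $T$, and every node of $B$ lies on a directed $S$–$T$ path with all inner nodes in $B$.*

*Proof.* Take $B$ with its attachments, identify $S$ into $s$ and $T$ into $t$, and add the edge $st$. Deleting $s$ or $t$ leaves a connected graph, because $B$ is connected. After deleting a node of $B$, every other node of $B$ still reaches an attachment, because $H$ is 2-connected. So the new graph is 2-connected, and we orient it along an $st$-numbering. □

The main step is the following proposition. Its bound depends only on the number of special pieces. Neither the length of $C$ nor the number of other pieces matters.

**Proposition 1.** *Let $L\ge1$ be an integer, and declare fewer than $2^L$ pieces special. There is a list of $52L$ strongly connected orientations of $H$ that together serve*

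- *every pair with a node on $C$, and*
- *every pair from two different pieces of which at least one is special.*

Number the nodes of $C$ as $1,\dots,m$ in cyclic order, and call the edge from $m$ to $1$ the *closing edge*. The other edges of $C$ form a path $P$. Chords of $C$ are oriented arbitrarily and are never used. The *span* of a piece is the interval from its smallest to its largest attachment. A piece is *inside* an interval that contains its span.

*Cells.* We define a laminar family of intervals, called *cells*, starting with $[1,m]$. A cell with no piece inside is not subdivided. In any other cell $I$ we choose *leaders* $B_1,\dots,B_\ell$ among the pieces inside $I$, with spans $[p_i,q_i]$:

- $B_1$ has the smallest left end and, subject to this, the largest right end.
- If some piece has left end at most $q_i$ and right end greater than $q_i$, then $B_{i+1}$ is such a piece with the largest right end. Otherwise $\ell=i$.

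Put $q_0=p_1$ and $p_{\ell+1}=q_{\ell+1}=q_\ell$. The greedy choice gives
$$q_{i-1}<p_{i+1}\le q_i\qquad(1\le i\le \ell).\tag{1}$$
For the span $[x,y]$ of any piece inside $I$, it also gives
$$x\le q_i\ \Longrightarrow\ y\le q_{i+1}\qquad(0\le i\le \ell).\tag{2}$$

The nodes $p_i,q_i$ are the *branch nodes* of $I$. By (1), each branch node other than $q_\ell$ lies in $\{p_i,q_{i-1}\}$ for exactly one $i\in\{1,\dots,\ell\}$. The maximal subintervals of $I$ without branch nodes are its *subcells*, and we treat them recursively. The subcells and the single branch nodes are the *parts* of $I$.

A piece *belongs* to $I$ if it is inside $I$ and its span contains a branch node of $I$. Every piece belongs to exactly one cell.

*Routes.* Let $B$ belong to $I$, and let $\gamma$ be the first branch node of $I$ in its span. Let $S$ consist of the attachments that are at most $\gamma$ and are not the right end of the span. Let $T$ consist of the others. Lemma 1 gives the *reference orientation* of $B$.

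For each $v\in B$ fix a directed $S$–$T$ path through $v$ as in that lemma. We call it the *route* of $v$, and denote its ends by $v^-<v^+$. Then
$$[v^-,v^+]\text{ contains a branch node of }I,\qquad\text{and}\qquad v^-=p_i\ \text{ if }v\in B_i.\tag{3}$$
A leader $B_i$ also contains a directed path from $p_i$ to $q_i$: follow the route of a neighbor of $q_i$ up to that neighbor, and then go to $q_i$. We call this path the *link* of $B_i$.

*Sites.* A *site* is a pair $(I,i)$ with $1\le i\le\ell$, and its *class* is $i\bmod 3$. A piece *touches* $(I,i)$ if it belongs to $I$ and its span meets $[p_i,q_i]$.

**Observation 1.** *A piece touches at most one site of each class.*

*Proof.* Suppose it touches $(I,h)$ and $(I,i)$ with $h<i$. By (1) and (2), the right end $y$ of its span satisfies $q_{i-2}<p_i\le y\le q_{h+1}$. Hence $i\le h+2$. □

*Settings.* A *setting* consists of a set $\Sigma$ of sites of one class, a *type* in $\{1,2,3\}$, and a *sign*, forward or backward, for each piece. Each $(I,i)\in\Sigma$ has a *switch interval* $J$ and *pins* the signs of the following leaders, as far as they exist:

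| type | $J$ | pinned forward | pinned backward |
|---|---|---|---|
| 1 | $[p_i,q_i]$ | $B_i$ | $B_{i-1}$ |
| 2 | $[q_{i-1},q_i]$ | $B_i$ | $B_{i-1}$ |
| 3 | $[q_{i-1},p_{i+1}]$ | $B_i$ | $B_{i-1},\ B_{i+1}$ |

Pins override the given signs. A site pins only pieces that touch it, so by Observation 1 the pins never conflict.

A setting defines an orientation of $H$ as follows.

- The closing edge points from $m$ to $1$.
- An edge of $P$ points downward (to its smaller end) if it lies in an odd number of switch intervals, and upward otherwise.
- A cell $I$ is *inverted* if it lies in an odd number of switch intervals of cells properly containing $I$. A piece belonging to a non-inverted cell receives its reference orientation if it is forward, and the reverse if it is backward. For an inverted cell these two choices are exchanged.

The *skeleton* $K$ is the digraph on $V(C)$ consisting of the oriented edges of $C$ and one arc for the oriented link of each pinned leader. Let $K_I$ be its restriction to $I$, without the closing edge.

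The *frame* $F_I$ describes the effect of the sites of $I$ alone. It has node set $I$. Its edges from $P$ point downward if they lie in a switch interval of a site of $I$, and upward otherwise. For each pinned leader $B_i$ of $I$ it has the arc $(p_i,q_i)$ if $B_i$ is forward, and $(q_i,p_i)$ otherwise.

**Observation 2.** *Let $(I,i)\in\Sigma$ have switch interval $J=[\alpha,\beta]$, and let $B$ touch this site.*

1. *No other site pins $B$. An edge of $P$ in the span of $B$ points downward in $F_I$ exactly if it lies in $J$.*
2. *Let $x$ lie in the span of $B$. If $x\le\alpha$, then $F_I$ has an increasing path from $\min I$ to $x$. If $x\ge\beta$, it has an increasing path from $x$ to $\max I$. These paths use no link of a piece touching $(I,i)$.*

*Proof.* By Observation 1, the intervals $[p_h,q_h]$ with $(I,h)\in\Sigma$ and $h\ne i$ are disjoint from each other and from the span of $B$. This gives the first statement. For the second, walk upward along $P$ and cross each such interval by the link of $B_h$. □

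**Lemma 2.** *For every setting, $K$ is strongly connected. The following statements hold for every non-inverted cell $I$, and for every inverted cell after reversing all arcs of $K$.*

(a) *$K_I$ has a directed path from $x$ to $y$ whenever $x\le y$ lie in $I$.*

(b) *If $I$ has leaders, every directed path $Q$ of $F_I$ lifts to a directed path of $K_I$ with the same ends. The lifted path meets only parts of $I$ that $Q$ meets. Among the links of leaders of $I$, it uses only those that $Q$ uses.*

(c) *For $b\in V(C)\setminus I$, the skeleton has directed paths from $\max I$ to $b$ and from $b$ to $\min I$, each with only one node in $I$. If $|I|\ge2$, it also has a directed path from $\max I$ to $\min I$ with no inner node in $I$ and no arc of $K_I$.*

*Proof.* A switch interval of a cell properly containing $I$ has both ends outside $I$. So it either misses $I$, or contains $I$ together with the two adjacent edges of $C$. Inversion therefore reverses all of $K_I$ and these two edges, and it suffices to treat non-inverted cells.

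We prove (a) and (b) by induction on $|I|$. If $I$ has no leaders, $K_I$ is an upward path. Otherwise, every arc of $F_I$ incident with a branch node is an arc of $K_I$. An arc within a subcell $Y$ points downward exactly if $Y$ is inverted, so by (a) for $Y$ it can be replaced by a directed path of $K_Y$. Doing this along $Q$ and shortening the resulting walk proves (b).

For (a), it now suffices to show that every downward edge of $F_I$ lies on a closed directed walk of $F_I$. Let $J=[\alpha,\beta]$ be the switch interval of $(I,i)$. By Observation 2, the following is such a walk containing all edges of $J$.

1. Go from $\beta$ down to $\alpha$.
2. If $\alpha\ne p_i$, take the link of $B_{i-1}$ to $p_{i-1}$ and go up to $p_i$.
3. Take the link of $B_i$ to $q_i$.
4. If $\beta\ne q_i$, go up to $q_{i+1}$ and take the link of $B_{i+1}$ to $p_{i+1}=\beta$.

Statement (a) for $[1,m]$ and the closing edge show that $K$ is strongly connected. The closing edge also proves (c) for that cell. For any other cell $I$, no link has exactly one end in $I$. Thus only two arcs join $I$ to the rest of $K$, one entering at $\min I$ and one leaving at $\max I$. Now (c) follows from strong connectivity. □

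Every node of a piece lies on a directed path between two nodes of $C$. Hence every setting gives a strongly connected orientation of $H$.

*Proof of Proposition 1.* Give the special pieces distinct nonzero labels in $\{0,1\}^L$, and give all other pieces the zero label. Give each site the label of some special piece touching it, or zero if there is none. A *bit test* asks whether a label has a given value in a given position, so there are $2L$ bit tests. We use three families of settings.

- **Family A** ($4L$ settings). Let $\Sigma=\emptyset$. Choose a position and a sign for each of the two bit values. Each piece receives the sign of its bit in that position.
- **Family B** ($12L$ settings). Choose a class, type 1 or 2, and a bit test. Let $\Sigma$ contain all sites of the class. Pieces passing the test are forward, and the others are backward.
- **Family C** ($36L$ settings). Choose a class, a type, a bit test, and a sign $\varepsilon$. Let $\Sigma$ contain the sites of the class that pass the test. Pieces touching a site of $\Sigma$ are forward, and all others receive $\varepsilon$.

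In Family A the cycle $C$ is directed, which serves all pairs on $C$. The two directions of a route are closed into directed cycles by the two segments of $C$ between its ends. This serves all pairs with exactly one node on $C$.

Now let $u$ and $v$ lie in different pieces $X_u$ and $X_v$, at least one of them special. Their labels differ. So, apart from pins, Family A offers them all four combinations of signs, and Family B offers both combinations of opposite signs.

Family C contains, for every site $\varphi$ and every type, a setting with $\varphi\in\Sigma$. We also need the following property.

(∗) *If $X_v$ touches $\varphi$ and $X_u$ does not, this setting can be chosen so that $X_u$ touches no site of $\Sigma$.*

Indeed, $X_u$ touches at most one site $\varphi'$ of the class of $\varphi$. If $\varphi'$ exists, one of $\varphi,\varphi'$ has a nonzero label, and no piece touches both. So their labels differ, and some bit test accepts $\varphi$ and rejects $\varphi'$. In the situation of (∗), $X_u$ is unpinned, and $\varepsilon$ gives it either direction without changing $K$ or $X_v$.

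The two routes *cross* if $u^-<v^-<u^+<v^+$, or if this holds with $u$ and $v$ exchanged.

*Case 1: the routes do not cross.* One of the two closed segments of $C$ between $u^-$ and $u^+$ contains both $v^-$ and $v^+$. Follow this segment in its direction in Family A, replace its portion between $v^-$ and $v^+$ by the route of $v$, and return along the route of $u$. Family A offers the required signs.

In the remaining cases we work in the cell $I$ to which $X_v$ belongs, and we use the notation for its leaders. If $I$ is inverted in the chosen setting, we reverse all arcs of $H$, which does not change the pairs served.

We write $\Rightarrow$ for a traversal of one of the two routes, $\nearrow$ and $\searrow$ for increasing and decreasing paths in $F_I$ (possibly trivial), and $\leadsto$ for a path from Lemma 2(c). The frame paths below exist by Observation 2. In each displayed cycle, the different frame paths meet no common part of $I$, and they use no link of $X_u$ or $X_v$. We lift them by Lemma 2(b) and replace link arcs by the links themselves. This gives a simple directed cycle of $H$ through $u$ and $v$.

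*Case 2: the routes cross, and the pieces belong to different cells.* The two cells intersect and are therefore nested. By symmetry, let the cell $I$ of $X_v$ be the smaller one. Let $a$ be the end of the route of $u$ with $v^-<a<v^+$, and let $b$ be its other end. By (3), the closed interval between $a$ and $b$ contains a branch node of the larger cell, so $b\notin I$. We choose a setting by (∗). Then $K$ contains no link of $X_u$, and we may direct the route of $u$ as we wish.

(2a) Suppose $[v^-,a]$ contains a branch node of $I$, and let $\gamma$ be the first one. Since $v^+>\gamma$, (2) gives $\gamma\ne q_\ell$. So $\gamma\in\{p_i,q_{i-1}\}$ for some $i$, and $v^+\le q_i$ by (2). Use the site $(I,i)$ with $J=[\gamma,q_i]$. If $X_v$ is a leader, then $X_v=B_i$ by (3). Thus $X_v$ is forward in any case, and the cycle is
$$b\leadsto\min I\nearrow v^-\Rightarrow v^+\searrow a\Rightarrow b.$$

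(2b) Otherwise $X_v$ is not a leader, and $v^-$ and $a$ lie in a common subcell. By (3) and $v^-\ge p_1$, this subcell is $(q_{i-1},p_{i+1})$ or $(p_{i+1},q_i)$ for some $i$, and the branch node $\beta$ following it satisfies $\beta\le v^+$. Use $(I,i)$ with $J=[q_{i-1},\beta]$. The cycle is
$$b\Rightarrow a\searrow v^-\Rightarrow v^+\nearrow\max I\leadsto b.$$

*Case 3: the routes cross, and both pieces belong to $I$.* By symmetry, let $u^-<v^-<u^+<v^+$. In each subcase below, both spans meet $J$, so both pieces touch the chosen site.

Suppose first that $[v^-,u^+]$ contains a branch node of $I$, and let $\gamma$ be the first one. As in (2a), we have $\gamma\in\{p_i,q_{i-1}\}$ and $v^+\le q_i$ for some $i$, and $X_v$ is either $B_i$ or not a leader. We use Family B.

(3a) If $X_u\ne B_i$, use $(I,i)$ with $J=[\gamma,q_i]$. Make $X_v$ forward and $X_u$ backward, which agrees with the pins. The cycle is
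$$u^-\nearrow v^-\Rightarrow v^+\searrow u^+\Rightarrow u^-.$$

(3b) If $X_u=B_i$, then $p_i=u^-<\gamma$, so $\gamma=q_{i-1}$ and $i\ge2$. Also, $X_v$ is not a leader. Use $(I,i-1)$ with type 1, so that $J=[p_{i-1},q_{i-1}]$. Neither piece is pinned. Make $X_u$ forward and $X_v$ backward. The cycle is
$$u^-\Rightarrow u^+\nearrow v^+\Rightarrow v^-\searrow u^-.$$

Suppose finally that $[v^-,u^+]$ lies in a subcell $Y$. By (3), $X_v$ is not a leader, $u^-$ lies to the left of $Y$, and $v^+$ lies to its right. Thus $Y$ is $(q_{i-1},p_{i+1})$ or $(p_{i+1},q_i)$ for some $i$. We use Family C, where both pieces are forward unless pinned backward.

(3c) If $Y=(q_{i-1},p_{i+1})$, use $(I,i)$ with type 3. If $Y=(p_{i+1},q_i)$ and $u^-\le p_i$, use $(I,i)$ with type 1. Either way, $J=[\alpha,\beta]$ contains $Y$, and we have $u^-\le\alpha\le q_{i-1}<u^+$ and $\beta\le v^+$. If $X_u$ is a leader $B_j$, then $p_j\le q_{i-1}<q_j$, so $j=i$ by (1). Both pieces are therefore forward, and the cycle is
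$$\min I\nearrow u^-\Rightarrow u^+\searrow v^-\Rightarrow v^+\nearrow\max I\leadsto\min I.$$

(3d) There remains $Y=(p_{i+1},q_i)$ with $p_i<u^-\le p_{i+1}$. Here $i<\ell$, since $Y$ is nonempty. Use $(I,i+1)$ with type 1, so that $J=[p_{i+1},q_{i+1}]$. By (2), $q_i\le v^+\le q_{i+1}$. If $X_u$ is a leader, it is $B_{i+1}$ by (3). So both pieces are forward and differ from $B_i$, which is pinned backward. Using the link of $B_i$ from $q_i$ to $p_i$, we obtain
$$u^-\Rightarrow u^+\searrow v^-\Rightarrow v^+\searrow q_i\to p_i\nearrow u^-.$$
The frame path from $u^+$ to $v^-$ lies in $Y$, and the one from $v^+$ to $u^-$ avoids $Y$.

This covers all pairs, using $4L+12L+36L=52L$ orientations. □

### 2.3 Separation and Scheduling

We apply Proposition 1 recursively. A heavy piece leaves the current level early and starts its own recursion, while the lighter pieces are still being processed.

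**Lemma 3.** *Let $H$ be 2-connected, with nonnegative node weights of total $W$, and let $\rho$ be a node. Some cycle through $\rho$ has only pieces of weight at most $W/2$.*

*Proof.* Take any cycle $C$ through $\rho$, and suppose that a piece $B$ has weight greater than $W/2$. The attachments of $B$ divide $C$ into at least two segments. Choose one that does not have $\rho$ as an inner node, and replace it by a path through $B$ with the same ends.

The new cycle contains $\rho$ and all attachments of $B$. So each new piece is either a proper subset of $B$ or disjoint from $B$, and in the latter case its weight is less than $W/2$. The process therefore ends after at most $|V(H)|$ steps. □

*Proof of Theorem 1.* By scaling the weights up, we may assume $\mu(V)=1$.

*Regions.* We define a tree of connected node sets, called *regions*. Its top is $V$, with $H_V=G$ and an arbitrary node $\rho_V$. For any other region $A$, the graph $H_A$ consists of the edges with an end in $A$, where all their ends outside $A$ are identified into a node $\rho_A$ of weight zero. In each $H_A$ we choose a cycle $C_A$ through $\rho_A$ by Lemma 3. Its pieces of positive weight are the children of $A$.

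Lemma 3 applies, because $H_A$ is 2-connected also for $A\ne V$. Indeed, $A$ is connected and at least two edges leave it. Moreover, after deleting any node of $A$, all other nodes of $A$ still reach $V\setminus A$ in $G$.

The *rank* of a child $B$ of $A$ is the integer $j\ge0$ with
$$2^j\le\log_2\frac{\mu(A)}{\mu(B)}<2^{j+1}.$$
Pieces of weight zero have rank $\infty$. Since the pieces are disjoint, fewer than $2^{2^{j+1}}$ of them have rank $j$.

*Phases.* Round $i$ produces the orientation $D_i$. A region $A$ is *running* in all rounds after a time $s(A)$, where $s(V)=0$. It runs through consecutive phases $j=0,1,2,\dots$, and phase $j$ lasts $52\cdot2^{j+1}$ rounds.

In phase $j$ we delete from $H_A$ the pieces of rank less than $j$, and declare those of rank $j$ special. The remaining graph receives, one per round, the orientations of Proposition 1 for $L=2^{j+1}$. A child of rank $j$ starts running when phase $j$ ends. Thus, in every round, each edge of $G$ is oriented by exactly one running region.

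For a child $B$ of rank $j$ we have
$$s(B)-s(A)=52\,(2^{j+2}-2)\le208\log_2\frac{\mu(A)}{\mu(B)}.$$
Summing along the tree gives
$$s(A)\le208\log_2\frac1{\mu(A)}\qquad\text{for every region }A.\tag{4}$$

*Cycles in $G$.* Fix a round and a running region $A\ne V$. For each proper ancestor of $A$, take those of its nodes that lie in none of its running children. Let $Z$ be the union of these sets. Then $Z$ is disjoint from $A$ and contains all neighbors of $A$.

The set $Z$ induces a strongly connected digraph, as we see by adding the ancestors from the top. The contribution of $V$ is strongly connected by Proposition 1. Each further contribution is strongly connected together with its identified node, and that node represents nodes added before.

A directed cycle of $H_A$ through $\rho_A$ corresponds in $G$ either to a cycle or to a path through $A$ with both ends in $Z$. In the latter case we close it by a directed path within $Z$. So every pair of nodes of $A$ that is served in $H_A$ is served in $G$ in the same round.

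*Deadlines.* Let $\mu(r)>0$ and $v\ne r$, and let $A$ be the smallest region containing both nodes. If one of them lies on $C_A$, the pair is served in phase 0 of $A$, which ends in round $s(A)+104$.

Otherwise $r$ lies in a child $B$ of $A$, and $v$ lies in a different piece. Let $j$ be the smaller of the two ranks. In phase $j$ both pieces are present and at least one is special, so the pair is served by round $s(B)$.

Every region containing $r$ has weight at least $\mu(r)$. Hence (4) gives the claimed bound in both cases.

There are at most $|V|$ regions, each with $O(|V|)$ cells, and the number of required rounds is linear in the encoding length of $\mu$. All steps above take polynomial time. □

### 2.4 Lower Bounds

**Theorem 2.** *Let $n\ge3$, and let $r_1,\dots,r_n$ be the nodes of the $n$-element side of $K_{2,n}$. Suppose that a sequence of orientations serves, for each $i$, all pairs $\{r_i,r_j\}$ within its first $t_i$ terms. Then $\sum_i2^{-t_i}\le1$. For the 3-connected graph $K_{3,n}$, the same assumption gives $\sum_i8^{-t_i}\le1$.*

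*Proof.* Let $x,y$ be the other two nodes of $K_{2,n}$. In each orientation, give $r_i$ the letter 1 if $x\to r_i\to y$, and the letter 0 otherwise. Two nodes with the same letter are not served.

In $K_{3,n}$, let the letter of $r_i$ record the directions of its three edges. Two nodes with the same letter have the same in-neighbors and the same out-neighbors, and one of these two sets has at most one element. So again they are not served.

In both graphs, let the word of $r_i$ consist of its first $t_i$ letters. The words of $r_i$ and $r_j$ differ in a position at most $\min\{t_i,t_j\}$. They form a prefix-free code, and Kraft's inequality applies. □

Thus the worst-case number of orientations for $k$ roots is $\Theta(\log k)$, even among 3-connected graphs. Moreover, the deadlines achievable in all 2-connected graphs are, up to a constant factor, those allowed by Kraft's inequality.

For three paths the situation changes, even if their directions may be chosen freely. Call a node $v\ne r$ *good* in an orientation if there are three node-disjoint $r$–$v$ paths, each directed either from $r$ to $v$ or from $v$ to $r$.

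**Theorem 3.** *For every $d\ge1$ there is a 3-connected cubic planar graph with $n=3^d+1$ nodes and a root $r$ in which every orientation has at most $2^d$ good nodes. Hence at least $(3/2)^d=\Omega(n^{0.36})$ orientations are needed to make every non-root node good in one of them.*

*Proof.* Start with $K_4$, and $d-1$ times replace every node other than $r$ by a triangle. This operation keeps the graph cubic, planar and 3-connected. The non-root nodes form a ternary hierarchy of clusters of depth $d$, and exactly three edges leave each cluster. A cluster $X$ that is not a single node consists of subclusters $X_1,X_2,X_3$. Any two of them are joined by one edge, and each $X_i$ is incident with one edge $e_i$ leaving $X$.

Suppose $X_1$ contains a good node. Each of its three paths crosses the boundary of $X$ exactly once, and likewise the boundary of $X_1$. The path through $e_2$ must use the edge between $X_2$ and $X_1$. Otherwise both this path and the one through $e_3$ would need the edge between $X_2$ and $X_3$. Hence $e_2$ points into $X$ exactly if the edge between $X_1$ and $X_2$ points into $X_1$.

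If $X_2$ also contains a good node, the symmetric statement shows that exactly one of $e_1,e_2$ points into $X$. This cannot hold for all three pairs among $e_1,e_2,e_3$. So at most two subclusters of any cluster contain good nodes, and the bound follows by induction. □

## 3 Additional Remarks

Corollary 1 applies to arbitrary pairwise node-connectivity requirements in $\{0,1,2\}$. Choose $k\ge1$ nodes that meet every pair with a positive requirement, and give each of them weight $1/k$. A network is then feasible exactly if it has $O(1+\log k)$ orientations such that each requirement is witnessed in one of them, by a directed path or a directed cycle, respectively. This extends the equivalence of undirected and directed solutions in [4] from one root to every such demand pattern. We make no claim about the LP relaxation of the resulting model.

We have not optimized the constants, and for small $k$ the $k$ orientations obtained from [4] remain the better choice. Theorem 2 rules out a constant number of orientations for all pairs of a 3-connected graph. We do not know whether a constant number suffices for all 4-connected graphs.
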